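# How Much Punishment Does It Take to Learn a Signaling System?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrett and Zollman found by simulation that urn learners reach optimal signaling more often when failure makes them forget past reinforcements. We ask how far this remedy can be taken. Consider a Lewis game with $N\ge3$ equiprobable states and as many terms and acts. Each urn starts with one permanent ball of each type, a success adds $a$ balls, and a failure removes up to $b$, where $a,b\ge1$. If $b/a<N/2$, the agents miss perfect signaling with positive probability. If $b/a\ge16N$, they converge to a signaling system almost surely. For every $a$ and $b$, their long-run failure rate is almost surely at most $4a/b$, which is optimal up to a constant factor when $1\le b/a\le N/4$. Finally, for large $N$, any choice of $a$ and $b$ that guarantees a signaling system needs, with high probability, exponentially many plays to reach even a fixed positive chance of success.

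A learner who is only rewarded can be held in a bad habit by its occasional successes. Punishment seems the obvious cure. Barrett and Zollman (2009) report that, in a signaling game with eight states, adding two balls after a success and removing one after a failure raises the proportion of near-optimal runs from 0.406 to 0.888. They read punishment as a kind of forgetting, and this example motivates the rest of their study.

One might hope that somewhat more punishment would finish the job. We show that no fixed ratio of punishment to reward works for all games. The ratio must grow in proportion to the number of states. A ratio of that order does suffice, but it makes learning exponentially slow.

Section 1 reviews earlier work, and Section 2 specifies the learning rule. Section 3 constructs a trap that survives heavy punishment. Section 4 proves the matching guarantees, including versions for uneven state distributions. Section 5 gives the lower bound on learning time.

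## 1 Signaling Games

In the game of Lewis (1969), nature chooses a state $x$, a sender who observes $x$ chooses a term $y$, and a receiver who observes only $y$ chooses an act $z$. The play succeeds if $z=x$. There are $N\ge2$ states, terms, and acts. States are drawn independently with probabilities $p_x>0$, and we write $\kappa=p_{\max}/p_{\min}$. In a *signaling system*, the sender follows a bijection from states to terms and the receiver follows its inverse.

Much is known about reinforcement without punishment. Argiento et al. (2009) proved that it yields a signaling system when there are two equiprobable states. Hu et al. (2011) proved that larger games have suboptimal limits with positive probability, including limits with success rate $2/N$.

Punishment has been studied by simulation (Barrett, 2006; Barrett and Zollman, 2009; Barrett and Gabriel, 2021). That it can break up pooling, and that too much of it can stall learning, are ideas from this literature. We know of no earlier convergence theorem or threshold for the rule in $N$-state games. Convergence proofs do exist for simpler rules that keep no graded record of the past, such as win-stay/lose-randomize (Barrett and Zollman, 2009) and win-stay/lose-inaction (Catteeuw and Manderick, 2014).

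We borrow two general techniques. Section 4 integrates drift inequalities against limits of empirical measures, as in the theory of stochastic persistence (Schreiber et al., 2011). Section 5 uses exponential supermartingales, as do Hajek (1982) and Pemantle and Skyrms (2004).

## 2 Reinforcement with Punishment

Fix positive integers $a$ and $b$, and put $\beta=b/a$. The sender has an urn for each state $x$, with weight $q_{xy}$ on term $y$ and total $Q_x$. The receiver has an urn for each term $y$, with weight $r_{yz}$ on act $z$ and total $R_y$.

**1. The Updating Rule.** After a success, each of the two weights drawn changes from $e$ to $e+a$. After a failure, each changes from $e$ to $\max(1,e-b)$.

**2. The Response Rule.** The agents choose with probabilities $\sigma_{xy}=q_{xy}/Q_x$ and $\rho_{yz}=r_{yz}/R_y$.

**3. The Initial Propensities.** All weights start at 1.

Barrett and Zollman's example is $(a,b)=(2,1)$. They do not say what happens to the last ball of a type. We keep it, in line with the truncation in their ARP model. The agents *converge to a signaling system* if, for some bijection $\pi$, all $\sigma_{x,\pi(x)}$ and $\rho_{\pi(x),x}$ tend to 1.

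It helps to treat both kinds of urn together. A generic urn has weights $e_i$, total $M$, and shares $w_i=e_i/M$. It is consulted with probability $T$. Weight $i$ is rewarded with probability $w_is_i$ and punished with probability $w_if_i$, where $f_i=T-s_i$ and

$$
\begin{aligned}
T&=p_x, & s_y&=p_x\rho_{yx} &&\text{for the sender's urn }x,\\
T&=T_y=\textstyle\sum_xp_x\sigma_{xy}, & s_z&=p_z\sigma_{zy} &&\text{for the receiver's urn }y.
\end{aligned}
$$

Write $\mathcal LV$ for the *drift* of a quantity $V$, its conditional expected change in one play. Subtracting its initial value and accumulated drift from $V$ leaves its *martingale part*. Truncation affects only weights with share at most $b/M$, so

$$\mathcal Le_i=w_i(as_i-bf_i)+O(1/M).\tag{1}$$

In Sections 3 and 4, constants may depend on $N$, $p$, $a$, and $b$.

## 3 Orphan States

Suppose that one state has two terms and another state, the *orphan*, has none. The orphan nearly always fails, so punishment returns its urn to the initial condition. It then spreads its failures evenly over all $N$ terms. With equiprobable states, each of the two synonyms earns $a/2$ for every $b/N$ that it loses. Both therefore keep their meaning when $\beta<N/2$. The sender's forgetting dilutes the very failures that would make the receiver forget.

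**Theorem 1** *Let $g$ map terms to states, with image $E$ and nonempty complement $J$. Put $k_x=|g^{-1}(x)|$ and $v_y=p_{g(y)}/k_{g(y)}$. Suppose that for all terms $y$ and all $o\in J$,*

$$v_y>\beta\,p(J)/N\qquad\text{and}\qquad v_y>p_o/N.$$

*Then, with positive probability, $\rho_{y,g(y)}\to1$ for every $y$ and the probability of failure tends to $p(J)$.*

**Proof.** Call $q_{g(y),y}$ and $r_{y,g(y)}$ *principal* weights. Call the other weights in the receiver's urns, and in the sender's urns for $E$, *stray*. Put $c_y=av_y-bp(J)/N>0$. Choose $2/3<\alpha_0<\alpha<1$ and $\varepsilon>0$ so that, for all $y$ and $o\in J$, we have $\bar c_y:=c_y-2a\varepsilon>0$ and

$$c_y-(a+b)(v_y-p_o/N)+b\varepsilon\le\alpha_0\bar c_y.\tag{2}$$

Let $n$ be large. With positive probability, play begins with $\lceil v_yn\rceil$ successes on each pair $(g(y),y)$, followed for each $y$ by $\lfloor p(J)n/N\rfloor$ plays in which a state of $J$ occurs, $y$ is sent, and the act is $g(y)$. Relabel the resulting time as $n$. Both principal weights for $y$ are now at least $c_yn$, all nonprincipal weights equal 1, and $\sigma_{g(y),y}=1/k_{g(y)}$.

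Let $\tau$ be the first $t\ge n$ at which one of the following happens:

- a stray weight exceeds $t^\alpha$;
- a principal weight for some $y$ falls below $\bar c_yt$;
- some $\sigma_{g(y),y}$ differs from $1/k_{g(y)}$ by more than $\varepsilon$.

By Azuma's inequality and a union bound, with probability tending to 1 as $n\to\infty$, the martingale part of every weight is at most $t^{2/3}$ in absolute value for all $t\ge n$. Before $\tau$, the principal shares move by $O(1/t)$ per play. Their stopped martingale parts thus have variance $O(1/n)$, and by Doob's inequality they stay within $\varepsilon/2$ of zero with probability tending to 1. We show that $\tau=\infty$ when these events hold and $n$ is large.

Before $\tau$, stray shares are $O(t^{\alpha-1})$. Let $X=\sum_{o\in J}(Q_o-N)$. If $X>0$, some orphan's urn has a weight above 1 with share at least $1/N$. Hence

$$\mathcal LX\le O(t^{\alpha-1})-\frac{p_{\min}}{2N}\mathbf 1\{X>0\}.$$

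Since $X\ge0$ and $X(n)=0$, it follows that for $t\le\tau$ only $O(t^\alpha)$ times in $[n,t)$ have $X>0$.

When $X=0$, orphans send uniformly, and (1) gives each principal weight for $y$ a drift of at least $c_y-a\varepsilon-O(t^{\alpha-1})$. Up to and including time $\tau$, that weight is therefore at least $(c_y-a\varepsilon)t-O(t^\alpha)>\bar c_yt$.

Next consider a stray weight $r_{yo}$ with $o\in J$. When $X=0$, it has $s=p_o/N$ and $f\ge v_y-\varepsilon+(p(J)-p_o)/N$. By (1) and (2), its drift is at most $\alpha_0t^{\alpha-1}+O(1/t)$. When $X>0$, its drift is $O(n^{\alpha-1})$. Every other stray weight is rewarded with probability $O(t^{2\alpha-2})$. Summing, all stray weights are at most $(\alpha_0/\alpha+o(1))t^\alpha<t^\alpha$, uniformly for $n\le t\le\tau$ as $n\to\infty$.

Finally, for $x\in E$, the share $\sigma_{xy}$ would be a martingale if every draw from urn $x$ were rewarded. A draw fails with probability $O(t^{\alpha-1})$, so the drift of this share is $O(t^{\alpha-2})$. These drifts sum to $O(n^{\alpha-1})<\varepsilon/2$.

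None of the three conditions can hold at $\tau$, so $\tau=\infty$. The stray shares then tend to zero. □

**Corollary 1** *Let $N\ge3$.*

1. *For any state distribution, convergence to a signaling system fails with positive probability if $\beta<N/2$. If $N-1$ of the states have probability $p_{\max}$, this holds for all $\beta<\kappa N/2$.*
2. *For equiprobable states and $1\le\beta<N/2$, with positive probability the failure rate has a limit of at least $1/(2\beta)-1/N$.*

**Proof.** For the first claim, orphan a rarest state and give another state two terms. For the second, let $m$ be the largest integer below $N/(2\beta)$. Orphan $m$ states and give $m$ others two terms each. □

Barrett and Zollman remark that their simulated Herrnstein learners always succeed more than half the time, and their $(2,1)$ runs never fall below one half either. The results of Hu et al. show that this is not guaranteed without punishment. Nor is it guaranteed by the $(2,1)$ rule. With eight equiprobable states, give three states 3, 3, and 2 terms. Since $1/24>5/128$, Theorem 1 yields a limiting success rate of $3/8$ with positive probability.

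## 4 Sufficient Punishment

Both parts of Corollary 1 give the right order of magnitude.

**Theorem 2** *Let $N\ge2$, with any positive state probabilities.*

1. *Almost surely, the upper limit of the proportion of failed plays is at most $(3N+2)p_{\max}/\beta$. For equiprobable states, this is at most $4/\beta$.*
2. *If $\beta\ge16\kappa N$, the agents almost surely converge to a signaling system. For each $\varepsilon>0$, the condition $\beta\ge(3+\varepsilon)\kappa N$ suffices once $N\ge N_0(\varepsilon)$.*

Informally, an urn can lose only the balls it has won, and this limits how often growing urns can fail. A large urn can stay divided between options only by supporting synonyms, and synonyms force failures elsewhere. So the large urns must repeatedly agree with some signaling system, and each time the agents have a chance to adopt it for good.

### 4.1 Locking In

Both claims need proof only when $\beta>3$, which we now assume. Put $\eta=p_{\min}/(10\beta)$.

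**Definition 1** *For an integer $K\ge2$, a configuration belongs to $G_K$ if there is a signaling system such that each urn either has total less than $K$ or gives share greater than $1-\eta$ to the option that system prescribes.*

**Lemma 1** *Almost surely, if some $G_K$ is visited infinitely often, the agents converge to a signaling system.*

**Proof.** By Lévy's zero-one law, it suffices to bound the probability of convergence away from zero on each $G_K$. Fix a large $n>K/\eta$. With probability at least $(p_{\min}/K^2)^{Nn}$, the next $Nn$ plays consist of $n$ successes on each prescribed pair. Every prescribed weight then exceeds $n$ and has share greater than $1-\eta$. Restart the clock at zero, and let $\tau$ be the first time a prescribed share falls below $1-2\eta$.

Before $\tau$, a play fails with probability at most $4\eta$. Each prescribed weight thus has drift at least $c=ap_{\min}(1-4\eta)-4b\eta>0$. Each other weight has $s_i\le2\eta$ and $f_i\ge p_{\min}(1-2\eta)$, so by (1) its drift is at most $O(1/M)$.

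For large $n$, with probability at least $1/2$, all martingale parts stay within $(n+t)^{2/3}$ of zero. On this event, for $t\le\tau$, each prescribed weight has grown by at least $ct-(n+t)^{2/3}$. Thus $1/M=O(1/(n+t))$, and the other weights have grown by at most $O((n+t)^{2/3})$. The unprescribed share of each urn is then at most $\eta/(1-\eta)+O(n^{-1/3})<2\eta$. So $\tau=\infty$, and the same growth bounds show that this share tends to zero. □

### 4.2 Large Urns

Describe each urn by $1/M\in[0,1]$ and its vector of shares. This embeds the configurations in a compact space. We call an urn *infinite* at points where $1/M=0$. Definition 1 defines an open subset $G_K$ of this space.

Fix a sample path, and let $\mu$ be any weak limit point of the empirical distributions of its configurations. If $V\ge0$ has bounded increments, the strong law for martingales shows that almost surely the time averages of $\mathcal LV$ have nonnegative lower limit. Consequently, for continuous $\psi$,

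$$\mathcal LV\le\psi+o(1)\text{ along the path}\quad\Longrightarrow\quad\int\psi\,d\mu\ge0.\tag{3}$$

We use only countably many functions $V$, taking parameter limits along sequences. We may therefore assume that (3) holds for all of them and for every $\mu$.

For an urn, put

$$D=1-\sum_iw_i^2,\qquad d=\min_{i\ne j}(f_i+f_j),\qquad\chi=\frac M{M+K}.$$

These functions are continuous, and $\chi\to\mathbf 1\{M=\infty\}$ as $K\to\infty$.

**Lemma 2** *For every urn and any fixed $0<\gamma\le1/3$,*

$$\int_{M=\infty}D^\gamma d\;d\mu\le\frac1{\gamma\beta}\int_{M=\infty}D^\gamma T\,d\mu.$$

**Proof.** Fix $\delta>0$, let $h=(\delta+D)^\gamma$, and write $h'$ for its derivative in $D$. As a function of the weights, $H=Mh$ is homogeneous of degree one and smooth on the nonnegative orthant away from the origin. Hence $V=\chi H$ has gradient $O(\chi)$ and Hessian $O(1/K)$, with constants depending on $\delta$. Taylor's formula and (1) give

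$$\mathcal LV=\sum_iw_i(as_i-bf_i)\big[\chi\,\partial_iH+\chi(1-\chi)h\big]+O(1/K).$$

Apply (3) and let $K\to\infty$. This shows that $\Gamma=\sum_iw_i(as_i-bf_i)\partial_iH$ has nonnegative integral over $\{M=\infty\}$.

Now $\partial_iH=h+2h'(1-D-w_i)$ and $\sum_iw_i(1-D-w_i)=0$. Write $\bar f=\sum_iw_if_i$. Since $as_i-bf_i=aT-(a+b)f_i$,

$$\Gamma=h\big[aT-(a+b)\bar f\big]+2(a+b)h'\Big[D\bar f-\sum_{i<j}w_iw_j(f_i+f_j)\Big].$$

Because $2Dh'\le h$ and $\sum_{i<j}w_iw_j=D/2$, we get $\Gamma\le ahT-bDh'd$. Let $\delta\to0$. Then $h\to D^\gamma$ and $Dh'\to\gamma D^\gamma$ boundedly, which gives the claim. □

**Lemma 3** *At $\mu$-almost every point with $R_y=\infty$, we have $D_yT_y=0$, and $\rho_{yx}/Q_x=0$ for every $x$.*

**Proof.** In a receiver's urn, $s_i+s_j\le T$, so $d\ge T$. Lemma 2 with $\gamma=1/3$ gives the first claim, since $\beta>3$.

For the second, let $V=\chi_y\rho_{yx}/q_{xy}$. The numerator equals $r_{yx}/(R_y+K)$ and changes by $O(1/K)$ per play. Since $a/(q_{xy}+a)\ge1/Q_x$,

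$$\mathcal L(1/q_{xy})\le-p_x\rho_{yx}/Q_x^2+T_y(1-\rho_{yx}).$$

Therefore $\mathcal LV\le\chi_y\,(T_yD_y-p_x\rho_{yx}^2/Q_x^2)+O(1/K)$. Apply (3), let $K\to\infty$, and use the first claim. □

### 4.3 The Failure Rate

Let $F_x=1-\sum_y\sigma_{xy}\rho_{yx}$ be the probability of failure in state $x$, and let $B$ be the total number of balls.

**Lemma 4** *If $B\to\infty$, then $\int\sum_xp_xF_x\,d\mu\le(3N+2)p_{\max}/\beta$.*

**Proof.** We measure the punishment a weight can absorb by

$$\varphi(e)=\frac{e-1}b+1-\frac1e.$$

A reward raises $\varphi$ by at most $1/\beta+1/e$. A punishment either lowers it by at least 1 or sets it to zero, so it always lowers it by at least $1-1/e$. Thus

$$\mathcal L\varphi(e_i)\le\frac{w_is_i}\beta+\frac{s_i}M-\Big(w_i-\frac1M\Big)f_i.\tag{4}$$

For $\Phi_x=\sum_y\varphi(q_{xy})$, summing (4) gives

$$\mathcal L\Phi_x\le p_x\big(1/\beta+N/Q_x-F_x\big).\tag{5}$$

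Put $\nu=\sum_xp_x/Q_x$. By (3) and (5),

$$\int\sum_xp_xF_x\,d\mu\le\frac1\beta+N\int\nu\,d\mu.\tag{6}$$

It remains to bound the last integral.

Let $\Psi_x=\sum_y\varphi(r_{yx})$. The weight $r_{yx}$ has $s=p_x\sigma_{xy}$ and $f\ge\nu_x:=\nu-p_x/Q_x$. Since $1-\rho_{yx}\ge(N-1)/R_y$, we have $\sum_y\sigma_{xy}/R_y\le F_x/(N-1)$. Hence

$$\sum_y\Big(\rho_{yx}-\frac1{R_y}\Big)\ge\sum_y\sigma_{xy}\Big(\rho_{yx}-\frac1{R_y}\Big)\ge1-\frac{NF_x}{N-1}.$$

Using (4) and $p_x+N\nu_x\le1$, we obtain

$$\mathcal L\Psi_x\le\frac{p_x}\beta-\nu_x+\frac{F_x}{N-1}.$$

The terms in $F_x$ cancel if we set $W_x=\Psi_x+\Phi_x/((N-1)p_x)$:

$$\mathcal LW_x\le c_0-\nu+\frac3{Q_x},\qquad c_0=\frac1\beta\Big(p_{\max}+\frac1{N-1}\Big).$$

Now take the smoothed maximum $V=\lambda^{-1}\log\sum_xe^{\lambda W_x}$, and let $\omega_x=e^{\lambda W_x}/\sum_{x'}e^{\lambda W_{x'}}$. The $W_x$ have bounded increments, so Taylor's formula gives

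$$\mathcal LV\le c_0-\nu+3\sum_x\omega_x/Q_x+O(\lambda).\tag{7}$$

The quantity $W_x+1$ is within constant factors of $\max_y\max(q_{xy},r_{yx})$. As $B\to\infty$, the total $\omega$-weight of states with $W_x<\frac12\max_{x'}W_{x'}$ therefore tends to zero. Every other state has some $q_{xy}$ or $r_{yx}$ of size at least $cB$, where $c>0$ is independent of $K$ and $\lambda$. In the first case, $1/Q_x=o(1)$. In the second, $\chi_y\rho_{yx}\ge c/2$ once $B\ge K$. Thus

$$\sum_x\frac{\omega_x}{Q_x}\le\frac2c\sum_{x,y}\frac{\chi_y\rho_{yx}}{Q_x}+o(1).$$

Insert this in (7) and apply (3). By Lemma 3, the integral of the double sum tends to zero as $K\to\infty$. Letting $\lambda\to0$ then gives $\int\nu\,d\mu\le c_0$.

The right side of (6) is thus at most $(1+Np_{\max}+N/(N-1))/\beta$. The claim follows from $Np_{\max}\ge1$ and $N^2/(N-1)\le N+2$. □

### 4.4 Convergence

**Proof of Theorem 2.** If $B$ does not tend to infinity, some $G_K$ is visited infinitely often, and Lemma 1 gives both claims. So suppose $B\to\infty$. Lemma 4 holds for every limit point $\mu$, so the strong law for martingales gives the first claim.

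For the second, let $F=\sum_xF_x$. By Lemma 4, $\int F\,d\mu\le(3N+2)\kappa/\beta$. Put

$$A_x=\sum_y\rho_{yx},\qquad u_x=\min\big(1,(A_x-1)_+\big),\qquad z_x=D_x^\gamma\,\mathbf 1\{Q_x=\infty\}.$$

Since $\sum_xA_x=N$ and $1-F_x\le A_x$,

$$\sum_xu_x\le\sum_x(A_x-1)_+=\sum_x(1-A_x)_+\le F.$$

The sender's urn $x$ has $T=p_x$ and $d\ge p_x(1-u_x)$. Choose $\gamma\le1/3$ with $\zeta=1/(\gamma\beta)<1$. Lemma 2 gives $(1-\zeta)\int z_x\,d\mu\le\int z_xu_x\,d\mu$. Also,

$$\max\Big(F,\sum_xz_x\Big)\le\sum_xz_x+\Big(F-\sum_xz_xu_x\Big),$$

and the last bracket is nonnegative. Multiplying by $1-\zeta$ and integrating, we find

$$\int\max\Big(F,\sum_xz_x\Big)d\mu\le\frac1{1-\zeta}\int F\,d\mu\le\frac{(3N+2)\kappa}{(1-\zeta)\beta}.\tag{8}$$

Under either hypothesis, we can make the right side smaller than $\min(1-N\eta,\eta^\gamma)$. Note that $N\eta\le1/(10\beta)$ and $\eta\ge1/(10\kappa N\beta)$.

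- If $\beta\ge16\kappa N$, take $\gamma=2/\beta$. The right side of (8) is at most $1/2$, while $\eta^\gamma\ge\beta^{-4/\beta}\ge32^{-1/8}>1/2$.
- If $\beta\ge(3+\varepsilon)\kappa N$, take $\gamma=\beta^{-1/2}$. As $N\to\infty$, the right side is at most $3/(3+\varepsilon)+o(1)$ and the minimum tends to 1, uniformly in the other parameters.

So, on a set of positive $\mu$-measure, $F<1-N\eta$, every infinite sender's urn has $D_x<\eta$, and Lemma 3 applies. Consider a point of this set.

The matrix $(\sigma_{xy}\rho_{yx})$ has row and column sums at most 1, and its total is $N-F>N-1+N\eta$. No column vanishes, so every $T_y$ is positive. By Lemma 3, each infinite receiver's urn is concentrated on one act. Each infinite sender's urn has a dominant term, with share at least $1-D_x>1-\eta$.

In the rows of infinite urns, set to zero all entries except that of the dominant term. The remaining total exceeds $N-1$, so the positive entries cannot be covered by $N-1$ rows and columns. By König's theorem, they contain a perfect matching. This signaling system prescribes the dominant option of every infinite urn, so the point lies in some $G_K$.

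Hence $\mu(G_K)>0$ for some $K$. Since $G_K$ is open, the path visits it infinitely often, and Lemma 1 completes the proof. □

## 5 The Time Required

At the start of play, every state behaves like an orphan. In a large game, the resulting failures erase early successes before the agents can build on them.

**Theorem 3** *For every $\varepsilon>0$ and $a_0\ge1$, there are $c>0$ and $N_0$ with the following property. Suppose there are $N\ge N_0$ equiprobable states, and either $a\le a_0$ or $\beta\ge N/2$. Then, with probability at least $1-e^{-cN}$, the conditional probability of success is at most $\varepsilon$ on each of the first $e^{cN}$ plays.*

**Proof.** Throughout, $N$ is large and $t_0=e^{cN}$ for a sufficiently small $c$.

*Case 1: $a\le a_0$.* Put $\delta=\min(\varepsilon,e^{-a_0}/20)$. Let $\tau$ be the first time some $Q_x-N$ exceeds $\delta N$ or some $r_{yz}$ exceeds $\delta^2N$. Before $\tau$, we have $\rho_{yz}\le\delta^2$ and $1/(2N)\le\sigma_{xy}\le2\delta$. In particular, the probability of success is at most $\varepsilon$.

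When $r_{yz}$ is drawn, it is rewarded with probability $\sigma_{zy}/\sum_x\sigma_{xy}\le4\delta$. When urn $x$ is consulted, $Q_x$ rises with probability at most $\delta^2$. If $Q_x-N\ge\delta N/2$, it falls with probability at least $\delta/8$.

Let $X$ be any of the quantities defining $\tau$. While $X$ is above half its limit, a rise is at most $8\delta$ times as likely as a fall. Rises are at most $a_0$ and falls are at least 1, so $e^X$ is a supermartingale there until $\tau$. An excursion above half the limit thus crosses the limit by time $\tau$ with probability at most $e^{a_0-\delta^2N/2}$. A union bound over quantities and starting times gives $P(\tau\le t_0)\le e^{-cN}$.

*Case 2: $\beta\ge N/2$.* Put $\delta=\min(\varepsilon/2,1/4)$. By Case 1, we may assume $a>a_1$, where $a_1$ is a large constant depending only on $\delta$.

Call a weight *raised* if it exceeds 1. Let $U$ count the sender's urns that contain a raised weight. Let $\tau$ be the first time $U>\delta N$ or some weight exceeds $1+b$. Before $\tau$:

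- the probability of success is at most $\delta+1/N\le\varepsilon$;
- every punishment resets a weight to 1;
- each receiver's weight has $s\le1/N$ and $f\ge1/(2N)$.

We first exclude large weights. After a success on $(x,y)$, the next draw of $r_{yx}$ is a failure with probability at least $1/3$. Once that weight is reset, the next draw of $q_{xy}$ fails with probability at least $1/2$. So, given the past, the probability that the pair succeeds again by time $\tau$ without both weights being reset is at most $5/6$. A weight above $1+b$ requires more than $N/2$ successes without a reset. The probability of such a weight by time $\min(\tau,t_0)$ is therefore at most $t_0(5/6)^{N/2-1}$.

It remains to control $U$. Let $H$ count the raised weights. Let $Z_S$ and $Z_R$ be the sums of their shares over the sender's and receiver's urns, and put $Z=Z_S+Z_R$. Raised weights are the largest in their urns, and before $\tau$ each is at least $1+a$. Hence, for $N\ge a_1$,

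$$Z\ge H/N,\qquad Z\ge\frac{Ua}{N+a}\ge\frac{Ua_1}{2N}.\tag{9}$$

A weight of 1 has share at most $1/N$. For each agent, the probability of rewarding such a weight is therefore at most $1/N$. So a play creates a raised weight with probability at most $2/N$, and it succeeds with probability at most $(1+Z_R)/N$. It resets a raised weight with probability at least

$$\frac1N\max\Big(\frac{Z_R}2,\;Z_S-Z_R-1\Big)\ge\frac{Z-1}{5N}.$$

If $C$ counts events whose conditional probabilities sum to $\Lambda$, then $2^Ce^{-\Lambda}$ and $2^{-C}e^{\Lambda/2}$ are supermartingales. So $\Lambda/2-m\le C\le2\Lambda+m$, except with probability at most $2^{1-m}$. Take $m=\delta N/8$ and a union bound over intervals. Outside an event of probability $O(t_0^22^{-m})$, every interval of $\ell$ plays ending by $\min(\tau,t_0)$ contains at most $4\ell/N+m$ plays that create a raised weight, and over it

$$\Delta H\le N+\sum_{\text{plays}}\frac{81-Z}{10N}.\tag{10}$$

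Applying (9) and (10) after the last time at which $H\le81N$ shows that $H\le83N$ throughout.

Suppose that $U>\delta N$ at time $\tau\le t_0$, and consider the final interval on which $U\ge\delta N/2$. It contains at least $\delta N/2-1$ plays that create a raised weight, so its length is at least $\delta N^2/16$. On this interval $Z\ge\delta a_1/4$, and (10) gives

$$\Delta H\le N-\frac{\delta N}{160}\Big(\frac{\delta a_1}4-81\Big)<-83N$$

when $a_1$ is large enough. This contradicts $0\le H\le83N$. The exceptional probabilities sum to at most $e^{-cN}$. □

Together, Corollary 1 and Theorem 3 show that no tuning of the rule makes it both certain and fast.

**Corollary 2** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $N$ with equiprobable states. Let $a,b\ge1$ depend on $N$ in any way. If the agents converge to a signaling system almost surely, then with probability at least $1-e^{-cN}$ their chance of success stays at most $\varepsilon$ for the first $e^{cN}$ plays.*

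## 6 Conclusion

The improvement that Barrett and Zollman observed can be turned into a guarantee. With equiprobable states, punishment keeps the long-run failure rate at most $4a/b$, however large the game. Reinforcement alone offers no such protection.

Making perfect signaling certain is much more costly. For equiprobable states and $N\ge3$, the ratio of punishment to reward must be at least $N/2$, and $(3+o(1))N$ is enough. For distributions with a given $\kappa$, the worst-case requirement is of order $\kappa N$. We have not determined the exact constant. Nor have we estimated how often the trap of Section 3 occurs, and the time bound is asymptotic, so neither result conflicts with the favorable simulations for eight states.

The exponential delay belongs to this form of forgetting and not to the game. Win-stay/lose-inaction also guarantees a signaling system, and Catteeuw and Manderick put its learning time at order $N^3$. Punishment must be strong enough for one orphan to dislodge an established meaning, and in a large game, punishment that strong also erases new meanings as they appear.
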